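\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}

\title{A short convergence proof for the MAC stochastic optimization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MAC method minimizes a function by iterating a weighted mean and a weighted covariance matrix of random points. Its convergence theorem states that, almost surely, the mean tends to the minimum point and the covariance to zero. The published hypotheses on the sampling distribution are contradictory and are repaired first. Both limits are then derived together from the bias--variance identity and a count of the good points in the first sample. The proof covers the published pseudo-code as well as the different recursion analyzed in the published proof. It allows arbitrary growth of the learning parameters, is uniform in the step number, and does not need the condition $Ne^{-\gamma}\to0$. For the pseudo-code with its stopping rule removed, the theorem is proved under a growth condition and shown to be false without one.
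\end{abstract}

\section{Introduction}

Many stochastic optimization methods average random points with the weights $e^{-\gamma Q}$, where $Q$ is the objective function. They rely on Laplace's principle: for large $\gamma$ the weight gathers near the global minimum (see \citealp{pincus68,pincus70,hwang}). Consensus-based optimization is one example \citep{fkr}, and consensus-based sampling also updates a weighted covariance matrix \citep{chsv}. Recently, \citet{dpp} obtained mean square error bounds for a related average over all past samples. Their analysis uses importance weights and a smooth objective function.

The MAC (Mean And Covariance) method was introduced by \citet{mac} with a view to parameter estimation in chemical kinetics. Their Theorem~1 addresses two questions:
\begin{itemize}
\item[(i)] does the empirical covariance matrix tend to zero, and
\item[(ii)] does the empirical mean tend to the minimum point?
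\end{itemize}
Their argument is the only one we know of. It sets up a matrix recursion, bounds it by a chain of trace inequalities, shows that the means form a Cauchy sequence, interchanges limits, and finally asserts that a single sample point takes all the weight.

In the present note, one elementary inequality answers both questions and none of these steps is needed. The ingredients are classical. In particular, the comparison of far points with nearly optimal ones is the usual proof of Laplace's principle, and is closest to the quantitative version of \citet{fkr}. Our contribution is to apply it to the sum of the two errors, and to observe that the first sample controls this sum at all later steps. The published statement also needs a repair and admits three readings. We treat all three, and give a counterexample to the one that fails in general.

Section~\ref{subsec:algo} recalls the algorithm and fixes the hypotheses. Section~\ref{subsec:results} contains the theorem and its complete proof. The counterexample, on which that proof does not depend, is built in Section~\ref{sec:test}. Section~\ref{sec:summary} concludes.

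\section{Main concepts}

We first make the algorithm precise and then prove its convergence. Throughout, $\norm{\cdot}$ is the Euclidean norm and $\norm{\cdot}_F$ is the Frobenius norm.

\subsection{The algorithm}\label{subsec:algo}

Let $Q$ be a continuous real function on a convex, compact set $\Dc\subset\mathbb{R}^d$. The \textbf{mass function} is $g(\rho,x)=e^{-\rho Q(x)}$ for $x\in\Dc$. Outside $\Dc$, where $Q$ is undefined, we put $g=0$. One sequence $\xi_1,\xi_2,\dots$ of independent samples from the \textbf{ambient distribution} $\nu$ serves for all values of the parameters.

The \textbf{learning parameters} are $\alpha_0=0$ and
\[
\alpha_n=N\tilde\alpha_n,\qquad \gamma_n=\gamma\tilde\gamma_n\qquad(n\ge1).
\]
Here $N\in\mathbb{Z}^+$ and $\gamma>0$ are free, while $(\tilde\alpha_n)$ and $(\tilde\gamma_n)$ are fixed non-decreasing sequences, the first of integers. Their terms are at least $1$, so that the first step has a sample and depends on $Q$.

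\begin{enumerate}
\item[] \textbf{BEGIN}
\item Choose $u_0\in\Dc$, a positive definite matrix $U_0$, and $\delta>0$.
\item \textbf{REPEAT} for $n=1,2,\dots$
\begin{enumerate}
\item[i.] Keep the earlier points and add the $n$th \textbf{batch}
\begin{equation}\label{eq:stored}
p_i=u_{n-1}+U_{n-1}\xi_i\qquad(\alpha_{n-1}<i\le\alpha_n).
\end{equation}
\item[ii.] With $w_i=g(\gamma_n,p_i)/\sum_{j\le\alpha_n}g(\gamma_n,p_j)$, set
\[
u_n=\sum_{i\le\alpha_n}w_ip_i,\qquad
U_n=\Big(\sum_{i\le\alpha_n}w_i(p_i-u_n)(p_i-u_n)^\top\Big)^{1/2}.
\]
\end{enumerate}
\textbf{UNTIL} $\norm{u_n-u_{n-1}}<\delta$.
\item[] \textbf{END}
\end{enumerate}
After stopping, $(u_n,U_n)$ keeps its last value. If no point lies in $\Dc$, we set $u_n=u_{n-1}$ and $U_n=0$.

The proof of \citet{mac} uses $u_n=u_{n-1}+U_{n-1}\sum_{i\le\alpha_n}w_i\xi_i$ (their Eq.~(10)). This identity belongs to a different recursion, in which step~i \emph{moves} all the points:
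\begin{equation}\label{eq:moved}
p_i=u_{n-1}+U_{n-1}\xi_i\qquad(1\le i\le\alpha_n).
\end{equation}
We cover both rules. The hypotheses are as follows.
\begin{enumerate}
\item[(H1)] $\nu(\Sc)=1$, where $\Sc=\{x:\norm{x}^2\le T\}$ and $0<T<\frac14$.
\item[(H2)] $Q$ has a unique minimum point $x^*=u_0+U_0\bar x$ on $\Dc$, with $\bar x$ in $\Ac=\{x\in\Sc:u_0+U_0x\in\Dc\}$.
\item[(H3)] $\nu(\{x\in\Ac:\norm{x-\bar x}<r\})>0$ for every $r>0$.
\end{enumerate}

\begin{remark}
(H1) and (H2) are taken from \citet{mac}. They also require $\nu$ to have the identity as its covariance matrix, which together with (H1) gives $d\le\mathbb{E}\norm{\xi_1}^2<\frac14$. Read literally, their theorem is therefore vacuous. We drop this normalization.

(H3) expresses their tacit assumption that the sample can come close to $x^*$. It cannot be omitted (Remark~\ref{rem:local}). It is automatic if $\nu$ has support $\Sc$ and $\Dc$ has an interior point, since $\Ac$ is then a convex body and hence the closure of its interior.
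\end{remark}

\subsection{Results}\label{subsec:results}

We measure the two errors together by
\[
e_n=\norm{u_n-x^*}+\norm{U_n}_F.
\]

\begin{thm}\label{thm:main}
Assume \textup{(H1)--(H3)}, and consider any of the following:
\begin{enumerate}
\item[(a)] the pseudo-code above, with any fixed $\delta>0$;
\item[(b)] the recursion with rule \eqref{eq:moved}, run without stopping;
\item[(c)] the pseudo-code above run without stopping, provided that $\log\tilde\alpha_n\le C\tilde\gamma_n$ for some constant $C$ and all $n\ge1$.
\end{enumerate}
Then $\sup_{n\ge1}e_n\to0$ almost surely as $\min(N,\gamma)\to\infty$. In particular, almost surely,
\[
\lim_{(n,N,\gamma)\to\infty}u_n=u_0+U_0\bar x,\qquad
\lim_{(n,N,\gamma)\to\infty}U_n=0.
\]
\end{thm}

\begin{proof}
Adding a constant to $Q$ does not change the weights, so let $Q(x^*)=0$. For every $y\in\mathbb{R}^d$, the bias--variance identity $\norm{u_n-y}^2+\norm{U_n}_F^2=\sum_iw_i\norm{p_i-y}^2$ gives
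\begin{equation}\label{eq:bv}
\big(\norm{u_n-y}+\norm{U_n}_F\big)^2\le2\sum_{i\le\alpha_n}w_i\norm{p_i-y}^2.
\end{equation}

Fix $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. By compactness and (H2), there is an $\eta>0$ such that $Q\ge2\eta$ at all points of $\Dc$ at distance at least $\varepsilon$ from $x^*$. Call a point of $\Dc$ \emph{good} if $Q\le\eta$ there. By continuity and (H3), $u_0+U_0\xi_1$ is good with some probability $2c>0$. By the strong law of large numbers, almost surely the first batch contains at least $cN$ good points for all large $N$. This event does not involve $\gamma$ or $n$.

Consider a step $n$ that uses the first batch: any step under rule \eqref{eq:stored}, or $n=1$ under rule \eqref{eq:moved}. The good points have total mass at least $cNe^{-\eta\gamma_n}$. The points at distance at least $\varepsilon$ from $x^*$ have total mass at most $N\tilde\alpha_ne^{-2\eta\gamma_n}$. Hence \eqref{eq:bv} with $y=x^*$ yields
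\begin{equation}\label{eq:key}
e_n^2\le2\varepsilon^2+\frac{2(\operatorname{diam}\Dc)^2}{c}\,
\tilde\alpha_ne^{-\eta\gamma\tilde\gamma_n}.
\end{equation}
Since $\varepsilon$ is arbitrarily small, $e_n\to0$ almost surely for each such fixed $n$.

(a) Eventually $\norm{u_2-u_1}\le e_1+e_2<\delta$. The algorithm then stops by step~$2$, so $\sup_ne_n\le\max(e_1,e_2)\to0$.

(b) Every point satisfies $\norm{p_i-u_{n-1}}^2\le T\norm{U_{n-1}}_F^2$. As $2T\le1$, \eqref{eq:bv} with $y=u_{n-1}$ gives
\[
\norm{u_n-u_{n-1}}+\norm{U_n}_F\le\norm{U_{n-1}}_F,
\]
which is trivially true also when no point lies in $\Dc$. By the triangle inequality $e_n\le e_{n-1}$, so $\sup_ne_n=e_1\to0$.

(c) Once $\eta\gamma\ge C$, we have $\tilde\alpha_ne^{-\eta\gamma\tilde\gamma_n}\le e^{C-\eta\gamma}$ for all $n$. Thus the last term of \eqref{eq:key} tends to zero uniformly in $n$.
\end{proof}

\begin{remark}
The factor $N$ cancels in \eqref{eq:key}, so the condition $Ne^{-\gamma}\to0$ of \citet{mac} is unnecessary. They use it to assert that $\sum_iw_i^2\to1$ at the first step, but this does not follow. Take $Q(x)=\norm{x}^2$ on $\Dc=\Sc$, $u_0=0$, $U_0=I$, $\nu$ uniform on $\Sc$, and $N=\lceil\gamma^d\rceil$. Then the number of points with mass in $[e^{-1},1]$ is of order $\gamma^{d/2}$, so $\sum_iw_i^2\le\max_iw_i\to0$ in probability.

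The growth condition in (c) holds for the schedule of their benchmarks, where $\alpha_n$ grows quadratically and $\gamma_n$ geometrically.
\end{remark}

\begin{remark}\label{rem:local}
\citet{mac} present (H2) as a rewording of the weaker condition that $x^*$ is the unique minimum point on $u_0+U_0\Ac$. That condition suffices for (a) and (b). Indeed, choose $\eta$ for the set $u_0+U_0\Ac$. Then \eqref{eq:key} holds whenever this set contains every $p_i\in\Dc$ at distance at least $\varepsilon$ from $x^*$. This is so for $n=1$. Since batch $n+1$ lies within $e_n$ of $x^*$, it is also so for $n=2$ once $e_1<\varepsilon$.

The weaker condition suffices for (c) if $u_0+U_0\Sc$ contains a ball of some radius $r>0$ around $x^*$. Once the right side of \eqref{eq:key} is below $r^2$ for all $n$, induction shows that \eqref{eq:key} holds and that all batches after the first lie in this ball.

In particular, let $u_0\ne x^*$ be a strict local minimum point interior to $\Dc$, and let $\nu$ be uniform on a sufficiently small ball around $0$. Using that ball in place of $\Sc$, we get $u_n\to u_0$ in all three cases. So Theorem~\ref{thm:main} is false without (H3).
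\end{remark}

\section{A hard test function}\label{sec:test}

Only case (c) restricts the growth of the learning parameters. We now show that this restriction cannot be dropped, even when $Ne^{-\gamma}\to0$.

\begin{thm}\label{thm:counter}
Let $d=2$, $\Dc=\{x:\norm{x}\le3\}$, $u_0=0$, $U_0=I$, $0<T<\frac14$, and let $\nu$ be uniform on $\Sc$. There are a continuous $Q$ with unique minimum point $0$, and increasing sequences of positive integers $(\tilde\alpha_n)$, $(\tilde\gamma_n)$, $(n_j)$, $(N_j)$, with the following property. Almost surely, for all large $j$, the pseudo-code run without stopping with $N=\gamma=N_j$ satisfies
\begin{equation}\label{eq:bad}
\norm{u_{n_j}}>\tfrac14\quad\text{and}\quad\norm{U_{n_j}}_F>\tfrac14.
\end{equation}
\end{thm}

The idea is to dig a row of pairs of shallow wells into the cone $\norm{x}$. The sampling ellipse passes between the two wells of one pair and finds the next, higher pair. A very large batch then gives that pair most of the weight. One further well near the origin keeps the ellipse long.

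\subsection{Setup for the test}

We proceed in stages, starting from $Q_0(x)=\norm{x}$ and $n_0=N_0=\tilde\alpha_1=\tilde\gamma_1=1$. At the start of stage $j\ge1$, the sequences $\tilde\alpha,\tilde\gamma$ are fixed up to the index $m=n_{j-1}$. The function $P=Q_{j-1}$ is continuous and positive off the origin. It has been obtained from $\norm{x}$ by changes within a compact subset of the open upper half-plane. By \emph{run $i$} we mean the first $n_i$ steps with objective function $Q_i$ and $N=\gamma=N_i$.

The sectors $\{x\ne0:0<\arg x<\varphi\}$ decrease to the empty set as $\varphi\downarrow0$. Choose one of them, $\Sigma_j$, with $\varphi<\pi/2$ so small that it misses the earlier changes and
\begin{equation}\label{eq:miss}
\mathbb{P}(\text{some point of runs }1,\dots,j-1\text{ lies in }\Sigma_j)\le2^{-j}.
\end{equation}
During this stage we use orthonormal coordinates $(s,z)$ in which the positive $s$-axis bisects $\Sigma_j$. We write $|\cdot|$ for area.

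\paragraph{The wells.}
Choose $0<\theta\le T/10$ with $4\sqrt\theta\le2^{-j}$. Then choose $0<h\le\theta$ such that the rectangle $R=[\theta,2]\times[-h,h]$ lies in $\Sigma_j$. For $k\ge0$ put
\[
r_k=\theta(1+\theta)^k,\qquad h_k=h(\sqrt T/2)^k,\qquad
q_{k+1}=(1-\sqrt\theta)\,r_k,
\]
and let $K$ be the first index with $r_K\ge1$.

Let $B$ be a small closed disc centered at $(\theta,0)$. For $0\le k\le K$, let $B_k$ be the union of two equal closed discs centered at $(\theta+r_k,\pm h_k)$, with $|B|/|B_k|=\theta/(1-\theta)$. Define
\[
\mu_k=\theta_k\operatorname{Unif}(B)+(1-\theta_k)\operatorname{Unif}(B_k),
\]
where $\theta_k=\theta$ for $k<K$ and $\theta_K=\frac12$. Let $E_k$ be the ellipse $u+U\Sc$, where $u$ is the mean of $\mu_k$ and $U$ is the square root of its covariance matrix.

As the discs shrink to their centers, $E_k$ tends, for $k<K$, to the ellipse
\[
\frac{\big(s-\theta-(1-\theta)r_k\big)^2}{\theta r_k^2}+\frac{z^2}{h_k^2}\le T(1-\theta).
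\]
At the centers of $B_{k+1}$ the left side is $4\theta+T/4<T(1-\theta)$. At the centers of $B,B_0,\dots,B_k$ it is at least $1$. This ellipse lies in $R$, and on it
\[
P\ge s>(1-\theta-\sqrt{T\theta})\,r_k>q_{k+1}.
\]
Moreover, $P\le3\theta$ at the centers of $B$ and $B_0$, and $0<P-q_k\le3\theta+\sqrt\theta<2^{-j}$ at the centers of $B_k$ for $1\le k\le K$.

We may therefore fix the discs so small that they are disjoint, lie in $\Sigma_j$, and satisfy the following for $1\le k\le K$:
\begin{enumerate}
\item[(G1)] $B\cup B_0\subset\Sc$ and $B_k\subset E_{k-1}\subset\operatorname{int}\Dc$;
\item[(G2)] $E_{k-1}$ misses $B,B_0,\dots,B_{k-1}$, and $P>q_k$ on $E_{k-1}$;
\item[(G3)] $P<2^{-j}$ on $B\cup B_0$, and $|P-q_k|<2^{-j}$ on $B_k$.
\end{enumerate}

\paragraph{The objective function.}
Take continuous functions $\chi,\chi_0,\dots,\chi_K$ with values in $[0,1]$ that equal $1$ exactly on $B,B_0,\dots,B_K$, respectively. Choose their supports to be disjoint compact subsets of $\Sigma_j$, so close to these sets that (G2) and (G3) hold for the supports too. For a large integer $N$, put $q=N^{-2}$, $q_0=2N^{-2}$ and
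\[
Q^N=P-\chi\cdot(P-q)-\sum_{k=0}^K\chi_k\cdot(P-q_k).
\]
This function is continuous, positive off the origin, and within $2^{-j}$ of $P$. Since $q_1<\dots<q_K$, (G2) implies the following for $1\le k\le K$:
\begin{enumerate}
\item[(G4)] on a fixed neighborhood of $E_{k-1}$, the function $Q^N$ does not depend on $N$, and $Q^N\ge q_k$ with equality exactly on $B_k$.
\end{enumerate}

\paragraph{The learning parameters.}
Take $\gamma=N$. For $1\le k\le K$ set $\tilde\gamma_{m+k}=N^{k+1}$, so that $\gamma_{m+k}=N^{k+2}$, and set
\[
\tilde\alpha_{m+k}=\tilde\alpha_{m+k-1}+b_k,\qquad
b_k=\big\lceil c_ke^{\gamma_{m+k}(q_k-q)}\big\rceil.
\]
The constant $c_k>0$ does not depend on $N$ and is defined by
\begin{equation}\label{eq:ck}
c_k\frac{|B_k|}{|E_{k-1}|}=\frac{1-\theta_k}{\theta_k}\,\tilde\alpha_1\frac{|B|}{|\Sc|}.
\end{equation}

\subsection{Test results}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
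Run the algorithm with the data above. The weights at step $n$ are obtained by normalizing the measure
\[
M_n=\frac1N\sum_{i\le\alpha_n,\ p_i\in\Dc}e^{-\gamma_n(Q^N(p_i)-q)}\,\delta_{p_i},
\]
where $\delta_p$ is the unit mass at $p$. We claim that, as $N\to\infty$, $M_n$ tends to a positive multiple of $\mu_0$ if $1\le n\le m$, and of $\mu_k$ if $n=m+k$ with $1\le k\le K$. Convergence here means that the integral of each continuous function converges in probability. It implies that the next sampling ellipse $u_n+U_n\Sc$ tends in probability to $E_0$ or $E_k$, respectively.

We use induction on $n$ and examine the batches present at step $n$. By the induction hypothesis, with probability tending to one, every batch after the first is drawn from an ellipse inside the corresponding neighborhood in (G4).

\emph{The first batch.} For large $N$ we have $Q^N\ge q$ outside the disc $\norm{x}<N^{-2}$. The batch meets this disc with probability $O(N^{-3})$, so we may truncate the factors $e^{-\gamma_n(Q^N-q)}$ at $1$. Now $\gamma_n(q_0-q)$ tends to $0$ if $n\le m$ and to infinity if $n>m$. Off the origin, the factors therefore tend pointwise to the indicator of $B\cup B_0$ in the first case and of $B$ in the second. By dominated convergence and Chebyshev's inequality, the contribution of the batch to $M_n$ tends to $\tilde\alpha_1/|\Sc|$ times Lebesgue measure on that set.

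\emph{Batches $2,\dots,\min(n,m)$.} By (G4), their total contribution has mass at most $\tilde\alpha_me^{-\gamma_n(q_1-q)}\to0$.

\emph{Batch $m+l$, when $n=m+k$ and $1\le l<k$.} By (G4), its contribution has mass at most $b_le^{-\gamma_{m+k}(q_l-q)}\to0$.

\emph{Batch $m+k$, when $n=m+k$.} Its contribution is $b_ke^{-\gamma_n(q_k-q)}$, which tends to $c_k$, times the average of $e^{-\gamma_n(Q^N(p_i)-q_k)}\delta_{p_i}$ over its $Nb_k$ points. Given the past, these points are independent and uniform on an ellipse that tends to $E_{k-1}$. By (G4), the factors $e^{-\gamma_n(Q^N-q_k)}$ lie in $[0,1]$ and tend to the indicator of $B_k$. By dominated convergence and the conditional Chebyshev inequality, the contribution tends to $c_k/|E_{k-1}|$ times Lebesgue measure on $B_k$.

The claim now follows from $|B|/|B_0|=\theta/(1-\theta)$ when $n\le m$, and from \eqref{eq:ck} when $n>m$.

Under $\mu_K$, the coordinate $s$ has mean and standard deviation at least $r_K/2\ge\frac12$. Put $n_j=m+K$. Fix $N=N_j>\max(N_{j-1},\tilde\gamma_m)$ so large that \eqref{eq:bad} has probability at least $1-2^{-j}$, and put $Q_j=Q^{N_j}$. This completes stage $j$.

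The functions $Q_j$ converge uniformly to a continuous $Q$. Each value is changed in at most one stage, so $Q(0)=0$ and $Q>0$ elsewhere. Replacing $Q_j$ by $Q$ does not alter run $j$ unless one of its points lies in some $\Sigma_l$ with $l>j$. By \eqref{eq:miss}, this has probability at most $2^{-j}$. So for the objective function $Q$, \eqref{eq:bad} fails with probability at most $2^{1-j}$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{Summary and outlook}\label{sec:summary}

The convergence of the MAC method comes from the single inequality \eqref{eq:bv}. Centered at the minimum point, it bounds both errors by a count of good points in the first batch. Centered at the previous mean, it shows that the total error cannot grow when the points are moved. If the points are stored and the method never stops, some restriction is unavoidable, by Theorem~\ref{thm:counter}.

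Two questions are left open. We do not know whether the growth condition in case (c) can be dropped for smooth objective functions. Also, the limit $N\to\infty$ lets the first batch locate the minimum, so the performance reported by \citet{mac} for $N=4$ calls for a different analysis.

\end{document}
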